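\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}\usepackage{times}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}[thm]{\bf{Lemma}}
\newtheorem{rem}[thm]{\bf{Remark}}
\newtheorem{df}[thm]{\bf{Definition}}
\newtheorem{cor}[thm]{\bf{Corollary}}
\newtheorem{fact}[thm]{\bf{Fact}}
\newtheorem{ex}[thm]{\bf{Example}}
\numberwithin{equation}{section}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{Universality of the Moreau Envelope at the Threshold of Prox-Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moreau envelope of a nonconvex function is finite above a critical value of its parameter, the threshold of prox-boundedness, and is identically $-\infty$ below it. Hare and Planiden studied the threshold, and the envelope at the threshold, for piecewise linear-quadratic (PLQ) functions on $\R^n,$ and asked what happens in infinite dimensions. We answer this question for shift-invariant, homogeneous PLQ functions on $\ell^2$ with rational data. The main result classifies the finite-dimensional slices of the envelope at the threshold, for banded quadratic forms on the nonnegative orthant. Up to a quadratic polynomial, the rational slices are exactly the functions $-h^2/2,$ where $h\geq0$ is the supremum of a computably enumerable family of rational affine functions. Their domains are exactly the effectively $F_\sigma$ convex sets. With one real parameter allowed in the slice, a single quadratic form produces every convex $F_\sigma$ subset of the $n$-cube and, up to a quadratic polynomial, every Lipschitz concave function on the cube. In contrast, the threshold of such a form is computable, as is the envelope above the threshold. When the domain may have several pieces at each site, the thresholds are exactly the nonnegative reals that are lower limits of computable sequences of rationals.
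\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Moreau envelope} goes back to the work of Moreau on convex functions in Hilbert space \cite{moreau}. For a function $f$ and a \emph{prox-parameter} $r\geq0,$ it is given by
$$e_rf(v):=\inf_x\left\{f(x)+\frac r2\|x-v\|^2\right\}.$$
It underlies the proximal point method \cite{monops} and is a standard means of regularization in nonconvex optimization \cite{compprox,rockwets}. Without convexity the infimum may be $-\infty,$ and the \emph{threshold of prox-boundedness} $\bar r$ separates the parameters for which the envelope is finite everywhere from those for which it is finite nowhere.

Hare and Planiden \cite{hp} posed two problems for piecewise linear-quadratic (PLQ) functions: to find $\bar r,$ and to describe $e_{\bar r}f,$ in particular its domain. On $\R^n$ they solved the first and part of the second. They closed by asking whether their results extend to infinite-dimensional spaces. Planiden \cite{planiden} later developed calculus rules for thresholds, again on $\R^n.$ The second problem amounts to deciding when a quadratic program is bounded below. On $\R^n$ this is governed by a theorem of Eaves \cite{eaves}, which Dong and Tam \cite{dongtam} carried over to Legendre forms in Hilbert space under finitely many constraints. We will see that finitely many pieces and constraints produce nothing new: every finite-dimensional slice of $\dom e_{\bar r}f$ is then a polyhedron.

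In control and signal processing, however, a cost and a constraint are typically imposed at every time step. This leads to functions
$$f(x)=\sum_{k\in\Z}q(x_k,x_{k+1}),\qquad x\in\ell^2(\Z;\R^m),$$
where $q$ is a homogeneous PLQ function with rational data. We call these \emph{PLQ chains}. The basic case is the \emph{quadratic chain}, in which $q$ is one quadratic form and the only constraint is $x\geq0.$ For instance, the squared gain of a rational finite impulse response filter under nonnegative inputs is the threshold of a quadratic chain. Ebihara et al.\ \cite{ebihara} bound such gains by copositive programming.

A quadratic chain is specified by two rational matrices. Its threshold, and its envelope above the threshold, can be approximated by finite-dimensional problems with explicit error bounds. The main result of this work is that at the threshold, no trace of the piecewise quadratic structure remains. Up to a quadratic polynomial, the rational slices of $e_{\bar r}f$ are precisely the functions $-\frac12h^2,$ where $h\geq0$ is a supremum of rational affine functions that an algorithm can list (Theorem \ref{thm:main}). The rational slices of $\dom e_{\bar r}f$ are precisely the effectively $F_\sigma$ convex sets (Corollary \ref{cor:dom}). Moreover, for each $n$ there are one quadratic chain $f,$ with threshold $1,$ and one affine map $L$ such that \emph{every} lower semicontinuous (lsc) convex function $h:[-1,1]^n\to[0,+\infty]$ satisfies
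$$e_1f\bigl(L(a,\tau,\tau^2)\bigr)=-\tfrac12h(a)^2\quad\mbox{for all }a\in[-1,1]^n,$$
for a suitable real number $\tau$ (Theorem \ref{thm:univ}). The prox-centers here are supported at the single site $k=0.$ As for the first problem, we determine exactly which numbers are thresholds of PLQ chains (Theorem \ref{thm:numbers}). Some of them cannot be approximated to a prescribed accuracy by any algorithm.

Several ideas are borrowed. Simulating a machine by a piecewise linear map is classical \cite{bbkpt,kcg}. Classifying an analytic invariant in terms of computability follows the example of Hochman and Meyerovitch \cite{hm} and Hochman \cite{hochman} for entropy. Products of nonnegative variables are a familiar way to encode discrete choices in copositive programming \cite{burer}, and our lower estimate is a dissipation inequality in the sense of Willems \cite{willems}. A compact convex set that is universal for slices, at the cost of two extra dimensions, was found by Grz\k{a}\'slewicz \cite{grz}. The new ingredient is Theorem \ref{thm:dist}. A quadratic form on the orthant cannot forbid a machine to make errors; it can only charge for them. We arrange the charges so that the least cost of any output is \emph{exactly} its squared distance to the cone of correct outputs.

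The paper proceeds as follows. Section \ref{sec:prelim} collects definitions and two lemmas. Section \ref{sec:finite} treats PLQ functions with finitely many pieces in Hilbert space. Section \ref{sec:quad} is devoted to quadratic chains and contains the main result. Section \ref{sec:plq} classifies the thresholds of PLQ chains. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\mathcal H$ for a real Hilbert space, $\ell^2$ for $\ell^2(\Z;\R^m),$ and $\ell^2_+$ for the sequences in $\ell^2$ with nonnegative entries. The indices $k\in\Z$ are called \emph{sites}. Hilbert and operator norms are denoted by $\|\cdot\|,$ the Euclidean norm by $|\cdot|,$ and the distance to a set $S$ by $d_S.$ For an affine function $l$ on $\R^n,$ $|l|_1$ is the sum of the absolute values of its $n+1$ coefficients. The domain of a function is the set on which it is finite.

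\subsection{Definitions}

\begin{df}
The \emph{threshold} of a proper function $f:\mathcal H\to\R\cup\{+\infty\}$ is
$$\bar r:=\inf\{r\geq0:e_rf(v)>-\infty\mbox{ for some }v\in\mathcal H\}.$$
\end{df}

\begin{df}
A set is \emph{polyhedral} if it is a finite intersection of closed half-spaces. A proper function on $\mathcal H$ is \emph{PLQ} if its domain is a finite union of polyhedral sets, on each of which it has the form $\frac12\langle x,Ax\rangle+\langle b,x\rangle+c$ with $A$ bounded and self-adjoint.
\end{df}

\begin{df}
Let $q$ be a PLQ function on $\R^m\times\R^m$ whose pieces are rational polyhedral cones, and which is a rational quadratic form on each piece. The function $f(x)=\sum_kq(x_k,x_{k+1})$ on $\ell^2$ is a \emph{PLQ chain}. A \emph{quadratic chain} is a PLQ chain of the form
\begin{equation}\label{eq:chain}
f(x)=\begin{cases}\sum_k\left(\frac12x_k^\top A_0x_k+x_k^\top A_1x_{k+1}\right),&x\in\ell^2_+,\\+\infty,&\mbox{else,}\end{cases}
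\end{equation}
where $A_0,A_1\in\Q^{m\times m}$ and $A_0$ is symmetric.
\end{df}

There is a constant $c$ with $|q(z)|\leq c|z|^2$ on $\dom q.$ Hence the series converges absolutely unless one of its terms is $+\infty,$ and $f\geq-2c\|\cdot\|^2.$

\begin{df}
Let $L:\R^n\to\mathcal H$ be affine. We call $g\circ L$ a \emph{slice} of the function $g,$ and $L^{-1}(S)$ a \emph{slice} of the set $S.$ When $\mathcal H=\ell^2,$ the map and the slice are \emph{rational} if $L(a)=v^0+\sum_ia_iv^i,$ where each $v^i$ is finitely supported and has rational entries.
\end{df}

\begin{lem}\label{lem:hom}
Suppose that $f(0)=0,$ that $f(tx)=t^2f(x)$ for $t>0,$ and that $f\geq-c\|\cdot\|^2$ for some $c.$ Then $\bar r$ is the least $r\geq0$ such that $f+\frac r2\|\cdot\|^2\geq0.$
\end{lem}
\textbf{Proof:} The set of such $r$ is nonempty and closed, and $e_rf(0)=0$ for each of them. For any other $r\geq0,$ take $x$ with $f(x)+\frac r2\|x\|^2<0.$ Then $f(tx)+\frac r2\|tx-v\|^2\to-\infty$ as $t\to\infty,$ for every $v.$\qed

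\subsection{Effective convex functions}

A set of finite objects is \emph{computably enumerable (c.e.)} if an algorithm lists its elements. It is $\Sigma^0_2$ if it has the form $\{w:\exists i\,\forall j~R(w,i,j)\}$ with $R$ decidable \cite{soare}. A real number is \emph{computable} if an algorithm approximates it to any prescribed accuracy. We use freely Tarski's theorem that first-order statements about polynomial inequalities over $\R,$ with rational coefficients, are decidable \cite{tarski}.

\begin{df}
A set $F\subseteq\R^n$ is \emph{effectively closed} if its complement is the union of a c.e.\ family of open rational boxes. A set is \emph{effectively $F_\sigma$} if it is a union $\bigcup_{j\geq1}F_j$ of such sets, with one algorithm listing the boxes of $F_j$ on input $j.$ A function $h:\R^n\to[0,+\infty]$ is an \emph{effective convex function} if it is the supremum of a c.e.\ family of rational affine functions that includes the zero function.
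\end{df}

Let $F\subseteq[-j,j]^n$ be effectively closed and let $l$ be rational and affine. Then $l<0$ on $F$ if and only if finitely many of the listed boxes cover the compact set $\{a\in[-j,j]^n:l(a)\geq0\}.$ Thus
\begin{equation}\label{eq:ce}
\{l:l\mbox{ is rational and affine, and }l<0\mbox{ on }F\}\mbox{ is c.e.,}
\end{equation}
uniformly in $j$ and in the algorithm for $F.$

\begin{lem}\label{lem:domains}
Let $D\subseteq\R^n.$
\begin{itemize}
\item[a)] $D$ is the domain of an lsc convex function $h:\R^n\to[0,+\infty]$ if and only if $D$ is convex and $F_\sigma.$
\item[b)] $D$ is the domain of an effective convex function if and only if $D$ is convex and effectively $F_\sigma.$
\end{itemize}
\end{lem}
\textbf{Proof:} In both parts, necessity follows from $\dom h=\bigcup_j\{h\leq j\}.$ For sufficiency, the case $D=\emptyset$ is covered by $h\equiv+\infty.$ Otherwise write $D=\bigcup_{j\geq1}F_j$ with $F_j$ closed. Replacing $F_j$ by $(F_1\cup\cdots\cup F_j)\cap[-j,j]^n,$ which preserves effectivity, we may assume $F_j\subseteq[-j,j]^n.$ Define
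$$\psi(a):=\inf\{j^2:a\in F_j\}.$$
This function is proper and lsc, and $\psi(a)\geq\max\{1,|a|_\infty^2\}.$ The convex hull of a proper lsc function of superlinear growth is lsc \cite[Corollary 3.47]{rockwets}. So $h:=\conv\psi$ is lsc and convex with domain $\conv D=D,$ which proves a).

The function $h$ is the supremum of the affine minorants $l$ of $\psi.$ Given such an $l$ and $\eta>0,$ the growth of $\psi$ provides $\delta>0$ with $\psi-l+\eta\geq\delta(1+|\cdot|).$ Hence every affine function with coefficients close to those of $l-\eta$ lies strictly below $\psi.$ It follows that $h$ is the supremum of the rational affine $l$ such that $l<j^2$ on $F_j$ for all $j.$ This condition is automatic for $j>|l|_1.$ Applying \eqref{eq:ce} to the finitely many remaining $j,$ we see that the family is c.e.\ in the setting of b). It includes the zero function.\qed

\section{PLQ Functions with Finitely Many Pieces}\label{sec:finite}

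We first record, for comparison, what happens when the definition of a PLQ function is carried over to Hilbert space verbatim. The results of this section are straightforward consequences of the following fact, which also decides the boundary case of \cite[Remark 4.5]{hp}.

\begin{fact}[Eaves \cite{eaves}]\label{fact:eaves}
Let $S\subseteq\R^n$ be a nonempty polyhedral set with recession cone $K,$ and let $W$ be symmetric. Then $\frac12z^\top Wz-u^\top z$ is bounded below on $S$ if and only if
\begin{itemize}
\item[a)] $d^\top Wd\geq0$ for all $d\in K,$ and
\item[b)] $(Wz-u)^\top d\geq0$ for all $z\in S$ and all $d\in K$ with $d^\top Wd=0.$
\end{itemize}
\end{fact}

\begin{lem}\label{lem:poly}
For fixed $S$ and $W,$ the vectors $u$ that satisfy the conditions of Fact \ref{fact:eaves} form a polyhedral set, possibly empty.
\end{lem}
\textbf{Proof:} We may assume a). A vector $d\in K$ with $d^\top Wd=0$ then minimizes the form over $K.$ Hence $k^\top Wd\geq0$ for all $k\in K,$ and $Wd$ is orthogonal to the face of $K$ that has $d$ in its relative interior. So the zero set of the form on $K$ is the union of the polyhedral cones $\{d\in F:Wd\perp F\}$ over the faces $F$ of $K.$ Let $d_1,\ldots,d_s$ be a list of generators of all these cones, and write $S=\conv\{z_1,\ldots,z_t\}+K.$ Condition b) is equivalent to $(Wz_j-u)^\top d_i\geq0$ for all $i,j.$\qed

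\begin{thm}\label{thm:finite}
If $f$ is a PLQ function on $\mathcal H$ and $r\geq0,$ then every slice of $\dom e_rf$ is polyhedral.
\end{thm}
\textbf{Proof:} The envelope is the minimum of the envelopes of the pieces, so it suffices to treat one nonempty piece. Write it as $\mathcal H_0+S,$ where $\mathcal H_0$ is a closed subspace of finite codimension and $S\subseteq\mathcal H_0^\perp$ is polyhedral. Let $\pi$ be the orthogonal projection onto $\mathcal H_0,$ and put $B:=A+rI$ and $B_0:=\pi B|_{\mathcal H_0}.$ Then $L(a)\in\dom e_rf$ if and only if
$$\tfrac12\langle y,B_0y\rangle-\langle w(a,z),y\rangle+\tfrac12\langle z,Bz\rangle-\langle rL(a)-b,z\rangle$$
is bounded below over $(y,z)\in\mathcal H_0\times S,$ where $w(a,z):=\pi(rL(a)-b-Bz).$ The slice is empty unless $B_0$ is positive semidefinite, so assume that it is. By the Riesz representation theorem, the first two terms are bounded below in $y$ exactly when $w\in\ran B_0^{1/2}.$ Their infimum is then $-\frac12\|B_0^{-1/2}w\|^2,$ where $B_0^{-1/2}w$ is the preimage of least norm, which is linear in $w.$

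The set $M$ of all $a$ such that $w(a,z)\in\ran B_0^{1/2}$ for every $z\in S$ is affine or empty. On $M\times\aff S,$ the infimum over $y$ is a quadratic polynomial in $(a,z).$ It therefore has the form $\frac12z^\top Wz-u(a)^\top z+c(a)$ with $u$ affine. By Lemma \ref{lem:poly}, the slice is the preimage in $M$ of a polyhedral set under $u.$\qed

\section{Quadratic Chains}\label{sec:quad}

\subsection{Approximation by finite-dimensional problems}

Let $f$ be a quadratic chain. For $N\geq1,$ let $f_N$ be its restriction to the sequences supported in $\{-N,\ldots,N\}.$ This is a quadratic function on a finite-dimensional orthant. By \cite[Theorem 4.4]{hp}, or by Lemma \ref{lem:hom}, its threshold is
$$r_N=\max\Bigl\{0,-2\min_{\|x\|=1}f_N(x)\Bigr\}.$$
Part a) below uses the localization technique of spectral theory \cite{cfks}, which preserves nonnegativity.

\begin{thm}\label{thm:approx}
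Let $f$ be a quadratic chain.
\begin{itemize}
\item[a)] We have $r_N\leq\bar r\leq r_N+\pi^2\|A_1\|/(2N+2)^2.$ In particular, $\bar r$ is computable.
\item[b)] If $r>\bar r$ and $v$ is supported in $\{-N,\ldots,N\},$ then
$$0\leq e_rf_{2N}(v)-e_rf(v)\leq\frac{4r^2\|A_1\|\,\|v\|^2}{(r-\bar r)^2N}.$$
\end{itemize}
\end{thm}
\textbf{Proof:} In both parts the first inequality holds because $f_N$ and $f_{2N}$ are restrictions of $f.$
\begin{itemize}
\item[a)] Put $\vartheta:=\pi/(2N+2).$ Let $\chi_k:=(N+1)^{-1/2}\cos k\vartheta$ for $|k|\leq N,$ and $\chi_k:=0$ otherwise. Then $\sum\chi_k^2=1$ and $\sum\chi_k\chi_{k+1}=\cos\vartheta.$ For $x\in\ell^2_+,$ the sequence $x^j:=(\chi_{k-j}x_k)_k$ is nonnegative and occupies at most $2N+1$ consecutive sites, so $f(x^j)\geq-\frac{r_N}2\|x^j\|^2.$ Summing over $j\in\Z$ gives
$$f(x)-(1-\cos\vartheta)\sum_kx_k^\top A_1x_{k+1}\geq-\frac{r_N}2\|x\|^2.$$
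Hence $f(x)\geq-\frac12(r_N+\vartheta^2\|A_1\|)\|x\|^2,$ and Lemma \ref{lem:hom} applies. The numbers $r_N$ are computable uniformly in $N$ by Tarski's theorem.
\item[b)] Let $g:=f+\frac r2\|\cdot\|^2,$ so that $e_rf(v)=\frac r2\|v\|^2+\inf_x\{g(x)-r\langle v,x\rangle\}.$ We need only consider $x$ with $g(x)\leq r\langle v,x\rangle.$ As $g\geq\frac{r-\bar r}2\|\cdot\|^2,$ these satisfy $\|x\|\leq R:=2r\|v\|/(r-\bar r).$ There is then a $k\in\{N,\ldots,2N-1\}$ with
$$|x_k||x_{k+1}|+|x_{-k}||x_{-k-1}|\leq R^2/N.$$
Let $x'$ be the truncation of $x$ to $\{-k,\ldots,k\}.$ Then $\langle v,x'\rangle=\langle v,x\rangle$ and $g(x-x')\geq0,$ so $g(x')\leq g(x)+\|A_1\|R^2/N.$\qed
\end{itemize}

\subsection{Counter machines}\label{sub:machines}

A \emph{counter machine} has a finite set $\Lambda$ of states, counters $\nu_1,\ldots,\nu_J\in\N=\{0,1,\ldots\},$ and a finite list of transitions. Each transition leads from a state $\lambda$ to a state $\lambda'$ and performs one operation. It may increment $\nu_j,$ decrement $\nu_j$ (allowed only if $\nu_j>0$), or test $\nu_j$ (allowed only if $\nu_j=0$). Several transitions may be allowed at once, so a machine can guess a natural number. A machine halts when no transition is allowed.

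\begin{fact}[Minsky \cite{minsky}]\label{fact:minsky}
Every partial computable function $\N^i\to\N^j$ is computed by a deterministic counter machine, which halts exactly on the domain of the function.
\end{fact}

We also give the machine an accumulator $y\in\R^p,$ and operations that add $2^{-\nu_j}$ or $-2^{-\nu_j}$ to an entry $y_i.$ A run begins in a fixed initial state with $\nu=0$ and $y=0.$ The \emph{code} of a configuration $(\lambda,\nu,y)$ is the vector
$$\bigl(\mathbf e_\lambda,\ (2^{-\nu_1},\ldots,2^{-\nu_J}),\ y\bigr)\in X:=\R^\Lambda\times\R^J\times\R^p,$$
where $\mathbf e_\lambda$ is a standard basis vector. The initial code is denoted by $u^0.$ We write a general element of $X$ as $u=(s,\gamma,y),$ and put $Yu:=y.$

For a state $\lambda,$ let $G_\lambda:=\{u:s=s_\lambda\mathbf e_\lambda\}.$ For a transition $\theta$ from $\lambda$ to $\lambda',$ define the rational polyhedral cone
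$$G_\theta:=\begin{cases}\{u\in G_\lambda:\gamma_j=s_\lambda\},&\theta\mbox{ tests }\nu_j,\\
\{u\in G_\lambda:2\gamma_j\leq s_\lambda\},&\theta\mbox{ decrements }\nu_j,\\
G_\lambda,&\mbox{else.}\end{cases}$$
Let $T_\theta:X\to X$ be the linear map that replaces $s$ by $s_\lambda\mathbf e_{\lambda'}$ and carries out the operation. Thus it halves $\gamma_j$ for an increment, doubles $\gamma_j$ for a decrement, and adds $\pm\gamma_j$ to $y_i$ for an addition. If $u$ is the code of a configuration, then the following hold.
\begin{itemize}
\item[(M1)] If $\theta$ is allowed, then $u\in G_\theta$ and $T_\theta u$ is the code of the next configuration.
\item[(M2)] If $\theta$ is not allowed, then $d_{G_\theta}(u)\geq\frac13.$ If the state is not $\lambda,$ then $d_{G_\lambda}(u)\geq1.$
\end{itemize}
Indeed, a wrong state gives distance at least $1.$ A failed test has $s_\lambda-\gamma_j\geq\frac12,$ which gives distance at least $1/\sqrt8.$ A failed decrement has $2\gamma_j-s_\lambda=1,$ which gives distance at least $1/\sqrt5.$

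Now let $E\subseteq\Q^p$ be nonempty and c.e., and put
$$C:=\{tc:t\geq0,\ c\in E\}.$$
By Fact \ref{fact:minsky}, there is a machine that acts as follows. It guesses $j$ and computes a positive multiple $c\in\Z^p$ of the $j$th element of $E.$ It stores in a counter a number $\nu$ with $2^\nu\geq|c|_\infty.$ It loads $y=2^{-\nu}c$ by $|c|_1$ additions, and halts in a state $\lambda_*.$ Every reachable code has norm at most $R:=\sqrt{1+J+p}.$ Let $\Gamma\subseteq X$ be the set of nonnegative multiples of reachable codes. By construction,
\begin{equation}\label{eq:output}
Y(\Gamma\cap G_{\lambda_*})=C.
\end{equation}
The cones $C$ and $\Gamma$ need not be closed or convex. The next lemma says that one step magnifies the distance to a correct computation by a bounded factor.

\begin{lem}\label{lem:robust}
Let $\kappa:=(1+3R)\max\{1,\max_\theta\|T_\theta\|\}.$ Then
$$d_\Gamma(T_\theta u)\leq\kappa\,d_\Gamma(u)\mbox{ for }u\in G_\theta,\qquad d_C(Yu)\leq\kappa\,d_\Gamma(u)\mbox{ for }u\in G_{\lambda_*}.$$
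\end{lem}
\textbf{Proof:} Let $u\in G_\theta$ and $\rho\in\Gamma.$ If $\rho\in G_\theta,$ then $T_\theta\rho\in\Gamma$ by (M1) and (M2), so $d_\Gamma(T_\theta u)\leq\|T_\theta\||u-\rho|.$ If $\rho\notin G_\theta,$ then (M2) and homogeneity give $|u-\rho|\geq|\rho|/(3R).$ Hence $|u|\leq(1+3R)|u-\rho|,$ and since $0\in\Gamma,$
$$d_\Gamma(T_\theta u)\leq|T_\theta u|\leq\kappa|u-\rho|.$$
Taking the infimum over $\rho$ proves the first inequality. The second follows in the same way from \eqref{eq:output}.\qed

\subsection{Squared distance functions}

We now convert the machine into a quadratic form.

\begin{thm}\label{thm:dist}
Let $E\subseteq\Q^p$ be nonempty and c.e., and let $C=\{tc:t\geq0,\ c\in E\}.$ There exist $m\geq2p$ and a quadratic chain $Q$ on $\ell^2(\Z;\R^m)$ such that, with $O:=[\,I_p\ \ {-I_p}\ \ 0\,]\in\R^{p\times m},$ the following hold.
\begin{itemize}
\item[a)] For all $x\in\ell^2_+,$ we have $Q(x)\geq\sum_kd_C(Ox_k)^2.$
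\item[b)] For all $o\in\R^p,$ $c\in C$ and $N\geq1,$ there is a finitely supported $x\in\ell^2_+$ with
$$Ox_0=o,\qquad Ox_k=0\mbox{ for }k\neq0,\qquad Q(x)=\frac{|o-c|^2}{1-4^{-N}}.$$
\item[c)] There is a nonzero $x\in\ell^2_+$ with $Q(x)=0$ and $Ox_k=0$ for all $k.$
\end{itemize}
\end{thm}
\textbf{Proof:} Let $Z:=X\times\R^p;$ we call the second factor the \emph{buffer}. Let $d$ be the distance in $Z$ to the cone $(\Gamma\times\{0\})\cup(\{0\}\times C).$ Since $\Gamma$ and $C$ contain the origin,
$$d(u,0)=d_\Gamma(u)\qquad\mbox{and}\qquad d(0,b)=d_C(b).$$
Fix a rational $\varepsilon$ with $0<\varepsilon\leq1/(2\kappa).$ Consider the following finite list of rational polyhedral cones of triples $(z,z',o)\in Z\times Z\times\R^p,$ which we call \emph{modes}.
$$\begin{array}{l|c|c|c|l}
\mbox{mode}&z&z'&o&\mbox{range}\\\hline
\mbox{start}&0&(tu^0,0)&0&t\geq0\\
\mbox{step }\theta&(u,0)&(\varepsilon T_\theta u,0)&0&u\in G_\theta\\
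\mbox{load}&(u,0)&(0,\varepsilon Yu)&0&u\in G_{\lambda_*}\\
\mbox{halve}&(0,b)&(0,b/2)&0&b\in\R^p\\
\mbox{emit}&(0,b)&0&b&b\in\R^p
\end{array}$$
Every triple in every mode satisfies
\begin{equation}\label{eq:mode}
4d(z')^2+d_C(o)^2\leq d(z)^2.
\end{equation}
For the step and load modes this is Lemma \ref{lem:robust}. In the other three modes it holds with equality.

Choose finitely many rational generators for each mode. For the emit mode take those given by $b=\mathbf e_1,\ldots,\mathbf e_p,-\mathbf e_1,\ldots,-\mathbf e_p,$ and list them first. Let $m$ be the total number of generators. Using $\xi\in\R^m_+$ as weights, we obtain a triple $(U\xi,V\xi,O\xi),$ where $U$ and $V$ are rational matrices and $O$ is as in the statement. Each index $1,\ldots,m$ is assigned to one mode. Call $\xi\in\R^m_+$ \emph{pure} if its support is assigned to a single mode. The triples in the table are exactly those obtained from pure vectors. Let
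$$P(\xi):=\sum\{\xi_i\xi_j:i<j,\ i\mbox{ and }j\mbox{ are assigned to different modes}\}.$$

We claim that $P$ is an exact penalty for \eqref{eq:mode}. Put
$$F(\xi):=4d(V\xi)^2+d_C(O\xi)^2-d(U\xi)^2,\qquad\kappa':=4\|V\|^2+\|O\|^2+\|U\|^2.$$
The functions $d$ and $d_C$ are $1$-Lipschitz and vanish at $0,$ so
\begin{equation}\label{eq:lip}
|F(\xi)-F(\xi')|\leq\kappa'(|\xi|_1+|\xi'|_1)|\xi-\xi'|_1.
\end{equation}
Given $\xi\geq0,$ let $\xi'$ be its restriction to a mode of largest total weight. Then $F(\xi')\leq0$ by \eqref{eq:mode}. Also $|\xi|_1\leq m|\xi'|_1$ and $|\xi'|_1|\xi-\xi'|_1\leq P(\xi).$ Fixing an integer $\mu\geq2m\kappa',$ we conclude that
\begin{equation}\label{eq:exact}
4d(V\xi)^2+d_C(O\xi)^2\leq d(U\xi)^2+\mu P(\xi)\quad\mbox{for all }\xi\in\R^m_+.
\end{equation}
Define the quadratic chain
\begin{equation}\label{eq:Q}
Q(x):=\sum_k\left(\frac43|Ux_k-Vx_{k-1}|^2+\mu P(x_k)\right),\qquad x\in\ell^2_+.
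\end{equation}
\begin{itemize}
\item[a)] Since $d$ is $1$-Lipschitz and $(\alpha+\beta)^2\leq4\alpha^2+\frac43\beta^2,$
$$d(Ux_k)^2\leq4d(Vx_{k-1})^2+\tfrac43|Ux_k-Vx_{k-1}|^2.$$
Together with \eqref{eq:exact}, this yields
$$4d(Vx_k)^2-4d(Vx_{k-1})^2+d_C(Ox_k)^2\leq\tfrac43|Ux_k-Vx_{k-1}|^2+\mu P(x_k).$$
Sum over $k.$ The contributions of the first two terms cancel, because $\sum_kd(Vx_k)^2\leq\|V\|^2\|x\|^2<\infty.$

\item[b)] We specify a triple from the table at finitely many sites, take $x_k$ to be a pure vector that gives this triple, and set $x_k=0$ elsewhere. All terms $P(x_k)$ then vanish.

By \eqref{eq:output}, some run of the machine ends in $\lambda_*$ with an accumulator of which $c$ is a nonnegative multiple. At consecutive sites, use the start mode, the steps of this run, and the load mode, the last of these at site $-N.$ At each of these sites take $Ux_k=Vx_{k-1}.$ Choose the initial scale $t\geq0$ so that $Vx_{-N}=(0,2^{N-1}c).$

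Use the halve mode at sites $-N+1,\ldots,-1$ and the emit mode at site $0.$ The buffer is arbitrary in these modes, so we may choose it successively to satisfy
$$Ux_{-j}-Vx_{-j-1}=\left(0,\frac{2^{-j}}{S}(o-c)\right)\quad(j=N-1,\ldots,0),\qquad S:=\sum_{j=0}^{N-1}4^{-j}.$$
The discrepancy introduced at site $-j$ is halved $j$ times before it is emitted. Hence
$$Ox_0=c+\sum_{j=0}^{N-1}\frac{4^{-j}}S(o-c)=o.$$
There are no other discrepancies, as $Vx_0=0.$ Since $S=\frac43(1-4^{-N}),$ we get $Q(x)=\frac43|o-c|^2/S=|o-c|^2/(1-4^{-N}).$

\item[c)] Take $x_0=\mathbf e_1+\mathbf e_{p+1}$ and $x_k=0$ for $k\neq0.$ The vector $x_0$ is pure and its triple is zero.\qed
\end{itemize}

\subsection{The Moreau envelope at the threshold}

We are ready for the main result. We use the convention $-\frac12(+\infty)^2=-\infty.$

\begin{thm}\label{thm:main}
Up to the addition of a quadratic polynomial, the rational slices of the functions $e_{\bar r}f,$ with $f$ a quadratic chain, are exactly the functions $-\frac12h^2$ with $h$ an effective convex function. More precisely, the following hold.
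\begin{itemize}
\item[a)] For every quadratic chain $f$ and every rational affine $L:\R^n\to\ell^2,$ there is an effective convex function $h$ such that
$$e_{\bar r}f(L(a))=\frac{\bar r}2\|L(a)\|^2-\frac12h(a)^2\quad\mbox{for all }a\in\R^n.$$
\item[b)] For every effective convex function $h$ on $\R^n,$ there are a quadratic chain $f$ with $\bar r=1$ and an injective rational affine map $L,$ whose values are supported at site $0,$ such that
$$e_1f(L(a))=-\frac12h(a)^2\quad\mbox{for all }a\in\R^n.$$
\end{itemize}
\end{thm}
\textbf{Proof:}
\begin{itemize}
\item[a)] If $\bar r=0,$ then $f\geq0$ and $e_0f\equiv0,$ so we take $h=0.$ Suppose $\bar r>0.$ By Lemma \ref{lem:hom}, $g:=f+\frac{\bar r}2\|\cdot\|^2$ is nonnegative, and
\begin{equation}\label{eq:conj}
e_{\bar r}f(v)=\frac{\bar r}2\|v\|^2-\sup_{x\in\ell^2_+}\{\bar r\langle v,x\rangle-g(x)\}.
\end{equation}
Let $\mathcal B:=\{x\in\ell^2_+:2g(x)<\bar r^2\}.$ If $x\in\ell^2_+$ and $\beta:=\langle v,x\rangle>0,$ then
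$$\sup_{t\geq0}\{\bar rt\beta-t^2g(x)\}=\frac{\bar r^2\beta^2}{4g(x)}=\frac12\bigl(\sup\{t\beta:t\geq0,\ tx\in\mathcal B\}\bigr)^2,$$
with the value $+\infty$ when $g(x)=0.$ If $\beta\leq0,$ both suprema are $0.$ So the supremum in \eqref{eq:conj} at $v=L(a)$ equals $\frac12h(a)^2,$ where
$$h(a):=\sup_{x\in\mathcal B}\langle L(a),x\rangle.$$
The set $\mathcal B$ contains $0$ and is relatively open in $\ell^2_+.$ We may therefore restrict this supremum to the finitely supported rational elements of $\mathcal B,$ each of which gives a rational affine function of $a.$ These elements form a c.e.\ set, since they are defined by the strict inequality $2f(x)+\bar r\|x\|^2<\bar r^2$ and $\bar r$ is computable by Theorem \ref{thm:approx}.

\item[b)] Write $h(a)=\sup_{(\zeta,\zeta_0)\in\mathcal E}(\zeta^\top a+\zeta_0),$ where $\mathcal E\subseteq\Q^n\times\Q$ is c.e.\ and contains $0.$ Apply Theorem \ref{thm:dist} with
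$$p=n+2,\qquad E=\{(\zeta,\zeta_0,2):(\zeta,\zeta_0)\in\mathcal E\}.$$
On $\ell^2_+,$ define
$$g(x):=\frac14Q(x)+\frac14\sum_k(Ox_k)_p^2,\qquad f(x):=g(x)-\frac12\|x\|^2,$$
where the subscript $p$ denotes the last entry. Then $f$ is a quadratic chain. The function $g$ is nonnegative, and it vanishes at a nonzero point by Theorem \ref{thm:dist} c). Hence $\bar r=1$ by Lemma \ref{lem:hom}.

For $a\in\R^n,$ put $w:=(a,1,0)\in\R^p.$ Let $L(a)$ equal $O^\top w=(w,-w,0)$ at site $0$ and vanish elsewhere. Then $\frac12\|L(a)\|^2=|w|^2$ and $\langle L(a),x\rangle=w^\top Ox_0.$ Therefore
\begin{align*}
e_1f(L(a))&=|w|^2+\inf_{x\in\ell^2_+}\{g(x)-w^\top Ox_0\}\\
&=|w|^2+\inf_{c\in C}\ \inf_{o\in\R^p}\left\{\frac14|o-c|^2+\frac14o_p^2-w^\top o\right\}.
\end{align*}
In the second line, ``$\geq$'' follows from Theorem \ref{thm:dist} a) by discarding the nonnegative terms with $k\neq0,$ and ``$\leq$'' follows from Theorem \ref{thm:dist} b) by letting $N\to\infty.$

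The inner infimum is attained at $o_i=c_i+2w_i$ for $i<p$ and $o_p=c_p/2.$ Its value is $-|w|^2-w^\top c+\frac18c_p^2.$ Substituting $c=t(\zeta,\zeta_0,2),$ we obtain
$$e_1f(L(a))=\inf_{(\zeta,\zeta_0)\in\mathcal E}\ \inf_{t\geq0}\left\{\frac{t^2}2-t(\zeta^\top a+\zeta_0)\right\}=-\frac12h(a)^2,$$
as required.\qed
\end{itemize}

Combining Theorem \ref{thm:main} with Lemma \ref{lem:domains} b) identifies the possible domains.

\begin{cor}\label{cor:dom}
A set $D\subseteq\R^n$ is a rational slice of $\dom e_{\bar r}f$ for some quadratic chain $f$ if and only if $D$ is convex and effectively $F_\sigma.$
\end{cor}

\subsection{A universal quadratic chain}

Effectivity enters Theorem \ref{thm:main} a) because the slice is rational. On bounded sets, one real parameter removes the restriction, and the chain no longer needs to depend on $h.$

\begin{thm}\label{thm:univ}
For every $n,$ there are a quadratic chain $f$ with $\bar r=1$ and a rational affine map $L:\R^{n+2}\to\ell^2,$ with values supported at site $0,$ that have the following property. For every lsc convex $h:\R^n\to[0,+\infty]$ with $\dom h\subseteq[-1,1]^n,$ there exists $\tau\in[0,1]$ such that
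$$e_1f\bigl(L(a,\tau,\tau^2)\bigr)=-\frac12h(a)^2\quad\mbox{for all }a\in\R^n.$$
\end{thm}
\textbf{Proof:} Let $l_1,l_2,\ldots$ be a computable list of all rational affine functions on $\R^n.$ For a binary sequence $\omega=(\omega_i)_{i\geq1},$ let $\tau(\omega):=\sum_i2\omega_i3^{-i}.$ If $\omega_i\neq\omega'_i,$ then $|\tau(\omega)-\tau(\omega')|\geq3^{-i}.$ Let $H(a,\alpha,\beta)$ be the supremum of
\begin{itemize}
\item[i)] the functions $j(\pm a_i-1),$ for $j\in\N$ and $1\leq i\leq n,$ and
\item[ii)] the functions $l_i(a)-9^i|l_i|_1(\beta-2\sigma\alpha+\sigma^2),$ for $i\geq1$ and $\sigma=\tau(\omega'),$ where $\omega'$ is finitely supported and $\omega'_i=1.$
\end{itemize}
Then $H$ is an effective convex function on $\R^{n+2}.$ Take $f$ and $L$ from Theorem \ref{thm:main} b), applied to $H.$

Given $h,$ set $\omega_i=1$ if $l_i\leq h$ and $\omega_i=0$ otherwise, and let $\tau:=\tau(\omega).$ We show that $H(a,\tau,\tau^2)=h(a).$ Outside the cube, both sides are $+\infty.$ Let $a$ lie in the cube. The functions in i) have supremum $0$ there, and those in ii) take the values
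$$l_i(a)-9^i|l_i|_1(\tau-\sigma)^2.$$
If $\omega_i=0,$ this is at most $l_i(a)-|l_i|_1\leq0.$ If $\omega_i=1,$ its supremum over $\sigma$ is $l_i(a),$ as we see by taking for $\omega'$ the truncations of $\omega.$ Thus $H(a,\tau,\tau^2)$ is the supremum at $a$ of the rational affine minorants of $h.$ Since $\dom h$ is bounded, any affine minorant of $h$ can be lowered slightly and then perturbed to a rational one. So this supremum is $h(a).$\qed

\begin{cor}\label{cor:univ}
Let $f$ and $L$ be as in Theorem \ref{thm:univ}.
\begin{itemize}
\item[a)] For every convex $F_\sigma$ set $D\subseteq[-1,1]^n,$ there is $\tau$ such that
$$D=\{a:L(a,\tau,\tau^2)\in\dom e_1f\}.$$
\item[b)] For every Lipschitz convex function $\varphi$ on $[-1,1]^n,$ there are $\tau$ and a constant $c$ such that
$$e_1f\bigl(L(a,\tau,\tau^2)\bigr)=-\varphi(a)-\tfrac12|a|^2-c\quad\mbox{for all }a\in[-1,1]^n.$$
\end{itemize}
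\end{cor}
\textbf{Proof:} Part a) follows from Lemma \ref{lem:domains} a). For b), let $\psi:=\varphi+\frac12|\cdot|^2+c$ on the cube. At each point $\bar a,$ the function $\psi$ has a subgradient $s$ whose norm is bounded independently of $\bar a$ and $c.$ Choose $c$ so large that $\psi>0$ and that $h:=\sqrt{2\psi}$ exceeds this bound. With $l(a):=h(\bar a)+s^\top(a-\bar a)/h(\bar a),$ strong convexity gives
$$\tfrac12l(a)^2\leq\psi(\bar a)+s^\top(a-\bar a)+\tfrac12|a-\bar a|^2\leq\psi(a).$$
So $l\leq h,$ with equality at $\bar a.$ Hence $h$ is convex. Extend it by $+\infty$ and apply Theorem \ref{thm:univ}.\qed

\medskip
Above its threshold, the Moreau envelope of any function on $\R^n$ is $\frac r2|\cdot|^2$ minus a finite convex function. So on the cube, and up to a quadratic polynomial, all of these envelopes are slices of the one function $e_1f.$

\begin{rem}
Theorems \ref{thm:main} b) and \ref{thm:univ} also hold with a PLQ chain that is finite on all of $\ell^2.$ Replace $P(\xi)$ by the PLQ function $|\xi|_1\min\{|\xi-\xi'|_1:\xi'\mbox{ pure}\}$ on $\R^m.$ A nearest pure vector has $|\xi'|_1\leq2|\xi|_1,$ and $\mu\geq3\kappa',$ so \eqref{eq:lip} gives \eqref{eq:exact} on all of $\R^m.$ The proofs then apply with $\ell^2$ in place of $\ell^2_+.$
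\end{rem}

\subsection{Dependence of the threshold on the data}

For a quadratic form on a finite-dimensional orthant, the coefficients that give threshold $0$ form a semialgebraic set, the copositive cone. For chains, Theorem \ref{thm:dist} shows that the corresponding cone has arbitrary compact convex slices, subject only to effectivity. By a \emph{rational family} we mean functions $f_a,$ $a\in\R^n,$ of the form \eqref{eq:chain}, in which $A_0$ and $A_1$ are affine functions of $a$ with rational coefficients.

\begin{thm}\label{thm:family}
Let $K\subseteq\R^n$ be compact. There is a rational family with
$$K=\{a:f_a\mbox{ has threshold }0\}$$
if and only if $K$ is convex and effectively closed.
\end{thm}
\textbf{Proof:} By Lemma \ref{lem:hom} and continuity, $f_a$ has threshold $0$ if and only if $f_a(x)\geq0$ for all finitely supported rational $x\in\ell^2_+.$ This is a c.e.\ system of rational linear inequalities in $a,$ which proves necessity.

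Conversely, write $w:=(a,1),$ and let $E$ be the set of $c\in\Q^{n+1}$ with $w^\top c<0$ for all $a\in K.$ It is nonempty, and it is c.e.\ by \eqref{eq:ce}. Take $Q$ from Theorem \ref{thm:dist} and a positive integer $M$ with $|w|^2\leq M$ for all $a\in K.$ Adjoin a variable $\eta_k\geq0$ at each site, and define
$$f_a(x,\eta):=MQ(x)+\sum_k\left(\eta_k^2-2\eta_k\,w^\top Ox_k\right).$$
If $a\in K,$ then $w^\top o\leq|w|\,d_C(o)$ for every $o.$ The $k$th summand is then at least $-Md_C(Ox_k)^2,$ and $f_a\geq0$ by Theorem \ref{thm:dist} a). If $a\notin K,$ strict separation and compactness give $c\in E$ with $w^\top c>0.$ Take $x$ from Theorem \ref{thm:dist} b) with $o=c.$ Let $\eta_0=w^\top c$ and $\eta_k=0$ for $k\neq0.$ Then $f_a(x,\eta)=-(w^\top c)^2<0.$\qed

\section{PLQ Chains}\label{sec:plq}

The proof of Theorem \ref{thm:approx} multiplies a sequence by a cutoff. For a general PLQ chain this can take the sequence out of the domain, and the conclusion fails. The next theorem describes exactly what replaces it. A real number $\alpha$ is called a \emph{$\Sigma^0_2$ number} if the set $\{r\in\Q:r<\alpha\}$ is $\Sigma^0_2.$ Equivalently, $\alpha$ is the lower limit of a computable sequence of rationals \cite{zw}; we use only the first description.

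\begin{thm}\label{thm:numbers}
A real number is the threshold of a PLQ chain if and only if it is a nonnegative $\Sigma^0_2$ number.
\end{thm}
\textbf{Proof:} Let $f$ be a PLQ chain and let $r\geq0$ be rational. Put $q_r(\xi,\xi'):=q(\xi,\xi')+\frac r2|\xi|^2,$ and compute a rational $c_r>0$ with $|q_r(z)|\leq c_r|z|^2$ on $\dom q.$ Write $z_k:=(x_k,x_{k+1}).$ By Lemma \ref{lem:hom}, $r<\bar r$ if and only if $\sum_kq_r(z_k)<0$ for some $x\in\dom f.$ We claim that this holds if and only if, for some $N\in\N$ and some rational $\delta>0,$ there is a sequence $x$ with
\begin{equation}\label{eq:system}
\begin{gathered}
z_k\in\dom q\mbox{ and }|z_k|\leq1\mbox{ for all }k,\\
\sum_{|k|\leq N}q_r(z_k)\leq-2c_r\delta,\qquad\sum_{|k|>N}|z_k|^2\leq\delta.
\end{gathered}
\end{equation}
Indeed, such a sequence lies in $\ell^2$ and has $\sum_kq_r(z_k)\leq-c_r\delta.$ Conversely, given $x\in\dom f$ with a negative sum, rescale it, then take $\delta$ small and $N$ large.

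The set $\dom q$ is closed, and $q_r$ is continuous on it. By compactness in the product topology, \eqref{eq:system} is solvable if and only if its truncation to the indices $|k|\leq N'$ is solvable for every $N'>N.$ Solvability of a truncation is decidable by Tarski's theorem. Thus the condition $r<\bar r$ has the form $\exists(N,\delta)\,\forall N'$ followed by a decidable statement, and $\bar r$ is a $\Sigma^0_2$ number.

For the converse, the chain $f=0$ has threshold $0,$ so let $\alpha>0$ be a $\Sigma^0_2$ number. Fix an integer $M>\alpha.$ The set
$$E:=\left\{c\in\N^2\setminus\{0\}:Mc_1^2/|c|^2<\alpha\right\}$$
is $\Sigma^0_2,$ and the supremum of $Mc_1^2/|c|^2$ over $E$ is $\alpha.$ By the definition of $\Sigma^0_2,$ there is a program such that $c\in E$ if and only if, for some $j,$ the program runs forever on the input $(c,j).$

As in Subsection \ref{sub:machines}, build a machine with $p=2$ that guesses $c\neq0$ and $j,$ loads a positive multiple of $c$ into the accumulator, passes once through a state $\lambda_*,$ and then runs this program on $(c,j).$ The vectors $c$ that belong to \emph{infinite} runs through $\lambda_*$ are exactly the elements of $E.$ Fix a rational $\varepsilon>0$ with $\varepsilon\|T_\theta\|\leq\frac12$ for all $\theta.$ The variable at each site is $(u,b)\in X\times\R^2.$ Let $\dom q$ consist of the pairs $((u,b),(u',b'))$ that satisfy both of the following conditions.
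\begin{itemize}
\item[i)] Either $u=0$ and $u'=tu^0$ with $t\geq0,$ or $u\in G_\theta$ and $u'=\varepsilon T_\theta u$ for some $\theta.$
\item[ii)] Either $b'\in\{0,b\},$ or $u\in G_{\lambda_*}$ and $b'=Yu.$
\end{itemize}
This is a finite union of rational polyhedral cones. On it, set $q:=-\frac M2(\mathbf e_1^\top b)^2,$ and let $f$ be the resulting chain.

Let $x=(u_k,b_k)_k\in\dom f,$ and suppose $u_k\neq0.$ Whenever $u_j\neq0,$ condition i) gives $|u_j|\geq2|u_{j+1}|.$ Since $x$ is bounded, there is a largest $j<k$ with $u_j=0,$ and then $u_{j+1}=tu^0$ with $t>0.$ By (M1), (M2) and induction, $u_{j+1},u_{j+2},\ldots$ are positive multiples of the codes of an infinite run.

Now suppose $b_k\neq0.$ Since $b_j\to0$ as $j\to-\infty,$ there is a largest $j<k$ with $b_j\neq b_k.$ By ii), $b_k=b_{j+1}=Yu_j$ with $0\neq u_j\in G_{\lambda_*}.$ The previous paragraph shows that $b_k$ is a positive multiple of an element of $E.$ Hence $M(\mathbf e_1^\top b_k)^2\leq\alpha|b_k|^2$ for every $k.$ So $f\geq-\frac\alpha2\|\cdot\|^2$ and $\bar r\leq\alpha.$

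Finally, let $c\in E,$ and follow an infinite run through $\lambda_*$ that guesses $c,$ with $u_k=0$ before it starts. The sequence $(u_k)$ decays geometrically. Copy the accumulator into $b$ at the state $\lambda_*,$ hold it for $N$ sites, and let $b$ vanish at all other sites. This gives $x^N\in\dom f$ with
$$\lim_{N\to\infty}\frac{-2f(x^N)}{\|x^N\|^2}=\frac{Mc_1^2}{|c|^2}.$$
Taking the supremum over $c\in E$ yields $\bar r\geq\alpha.$\qed

\section{Examples}\label{sec:examples}

The first example is a quadratic chain that can be solved by hand. It shows that the error bound of Theorem \ref{thm:approx} a) is asymptotically sharp.

\begin{ex}
Let $m=1$ and $f(x)=-\sum_kx_kx_{k+1}$ on $\ell^2_+.$ Then $r_N=2\cos\frac\pi{2N+2}$ and $\bar r=2.$ A finitely supported $v$ lies in $\dom e_2f$ if and only if $\sum_kv_k\leq0.$
\end{ex}
\textbf{Details:} The number $r_N$ is the largest eigenvalue of the adjacency matrix of a path on $2N+1$ vertices, since the corresponding eigenvector is positive. We have
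$$g(x):=f(x)+\|x\|^2=\frac12\sum_k(x_{k+1}-x_k)^2.$$
The quantity $\langle v,x\rangle$ equals $x_0\sum_kv_k$ plus a finite linear combination of the differences $x_{k+1}-x_k.$ So $g-2\langle v,\cdot\rangle$ is bounded below on $\ell^2_+$ if $\sum_kv_k\leq0.$ Otherwise, let $x$ equal a positive integer $t$ on an interval containing the support of $v,$ and let it decrease linearly to $0$ over $t^2$ sites on each side. Then $g(x)=1,$ while $\langle v,x\rangle\to\infty$ as $t\to\infty.$\qed

\medskip
Next we see that knowing the threshold exactly does not make the domain accessible.

\begin{ex}
There is a quadratic chain $f$ with $\bar r=1$ for which no algorithm decides whether a given integer prox-center, supported at site $0,$ lies in $\dom e_1f.$ This remains true for algorithms with an oracle for the halting problem.
\end{ex}
\textbf{Details:} Let $W_i\subseteq\N$ be the set listed by the $i$th algorithm. Let $h(\alpha,\beta)$ be the supremum of the functions $j(1-\beta+2i\alpha-i^2)$ over all $i,j\in\N$ such that $W_i$ has at least $j$ elements. This is an effective convex function. At the point $(k,k^2),$ $k\in\N,$ these functions take the values $j(1-(k-i)^2),$ so $h(k,k^2)=\#W_k.$ The construction in Theorem \ref{thm:main} b) gives
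$$e_1f(L(k,k^2))=-\tfrac12(\#W_k)^2,$$
and $L(k,k^2)$ has integer entries. The set of $k$ for which $W_k$ is finite is $\Sigma^0_2$-complete \cite{soare}, and so it is not decidable relative to the halting problem.\qed

\medskip
The last example separates the two classes of chains.

\begin{ex}
Let $\alpha:=\sum4^{-i},$ summed over those $i\geq1$ for which the $i$th program halts. Then $\alpha$ is the threshold of a PLQ chain, but not of a quadratic chain. Nevertheless, there is a rational family with one parameter such that
$$\min\{a\in\R:f_a\mbox{ has threshold }0\}=\alpha.$$
\end{ex}
\textbf{Details:} The rationals below $\alpha$ form a c.e.\ set, so Theorem \ref{thm:numbers} applies. The number $\alpha$ is not computable, since accurate approximations would reveal which programs halt. By Theorem \ref{thm:approx}, it is not the threshold of a quadratic chain. The interval $[\alpha,1]$ is effectively closed, so Theorem \ref{thm:family} provides the family.\qed

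\section{Conclusion}\label{sec:conclusion}

The question of Hare and Planiden has three different answers, according to the class of functions. With finitely many pieces, the domain of the envelope has polyhedral slices in every Hilbert space. For quadratic chains, the finite-dimensional method still approximates the threshold, but the envelope at the threshold is universal. For PLQ chains, the threshold itself ranges over all nonnegative $\Sigma^0_2$ numbers.

The following questions remain open.
\begin{itemize}
\item[i)] Which computable numbers are thresholds of quadratic chains? In particular, can such a threshold be transcendental?
\item[ii)] The domain in the proof of Theorem \ref{thm:numbers} is not convex. Is the threshold computable whenever $\dom q$ is a single polyhedral cone?
\item[iii)] We made no attempt to keep the block size $m$ small. How small can it be in Theorem \ref{thm:univ}, as a function of $n$?
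\item[iv)] Which slices of $e_{\bar r}f$ occur when $f+\frac{\bar r}2\|\cdot\|^2$ is required to be convex?
\end{itemize}

\end{document}
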